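# Simultaneous confidence bands for a variance function with rough mean and unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract** We study location–scale regression with a continuous positive design density, a mean of known Hölder order $\alpha$, a log variance of known Hölder order $\beta$, and an unknown error law with all moments finite. A simultaneous confidence band (SCB) is constructed for the variance function divided by its geometric mean. The band is asymptotically valid uniformly over error laws obeying given moment bounds. At every non-Gaussian law its width has the same order as if the mean were known, however small $\alpha>0$ is. For sufficiently regular non-Gaussian densities, and all but countably many $\alpha$, we find the exact minimax constant of the width, and the band comes arbitrarily close to it without knowing the law. The constant is a step function of $\alpha$. For the variance function itself and $\alpha\le1$, the local minimax rate at every non-Gaussian law in dimension $d$ is $(\log n/n)^{\beta/(2\beta+d)}+n^{-4\alpha/(4\alpha+d)}$.

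**Keywords** Adaptive estimation · Confidence band · Exact minimax constant · Heteroscedasticity · Infeasible estimator · Variance function

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

The variance function tells how observations should be weighted and whether a regression is homoscedastic. Inference on its global shape calls for a simultaneous confidence band (SCB), and the main obstacle is the unknown mean. Hall and Carroll (1989) and Fan and Yao (1998) showed that a smooth mean has no first-order effect at a fixed point. Song and Yang (2009) and Cai and Yang (2015) made this uniform. For one covariate and a mean with at least two derivatives, the spline–kernel estimator of Cai and Yang is within $o_p(n^{-1/2})$ of the infeasible kernel estimator based on the true errors, and so inherits its SCB.

For rough means the known results are negative. Let the mean and variance have Hölder orders $\alpha$ and $\beta$ on an interval. The minimax squared risk is of order $n^{-4\alpha}+n^{-2\beta/(2\beta+1)}$ for equispaced design (Wang et al. 2008). For random design it is of order $n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}+n^{-2\beta/(2\beta+1)}$ (Shen et al. 2020). In both cases the oracle rate is lost when $\alpha<\beta/(4\beta+2)$. See Kotekal and Kundu (2023) for testing, and Aronow and Lopatto (2026) and Dobriban et al. (2026) for constant variance. These are worst-case results over error laws. They leave open what an unknown mean costs at a given error law which the statistician does not know.

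To state the problem, let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. copies of $(X,Y)$, where $X\in[0,1]^d$ and

$$Y=m(X)+\sigma(X)\xi .\tag{1}$$

The error $\xi$ is independent of $X$ and has an unknown law $G$ with mean 0, variance 1 and all moments finite. This is more restrictive than the conditional moment assumptions of Cai and Yang (2015). The design density is continuous and positive. Define the *level* $\bar\sigma$ and the *shape* $\theta$ by

$$\log\bar\sigma=\mathsf E\log\sigma(X),\qquad \theta(x)=\log\{\sigma(x)/\bar\sigma\}.\tag{2}$$

Least squares weights, variance ratios and homoscedasticity depend on $\theta$ alone. Taking $\alpha$ and $\beta$ as known, we obtain three results.

1. There is an SCB for $\theta$ which is asymptotically valid uniformly over error laws with given moment bounds. At each non-Gaussian law its width has the oracle order for every $\alpha>0$. At the Gaussian law it may be uninformative.
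2. If the non-Gaussian density is regular and $\alpha$ avoids a countable set, the minimax width is determined with its exact constant. The unknown mean removes from the scale information its projection on $k^*$ derivatives of the density, where $k^*$ increases in steps as $\alpha$ decreases. Not knowing the error law costs nothing more.
3. For $\sigma^2$ itself and $\alpha\le1$, the local minimax rate at a non-Gaussian law is the sum of the oracle rate and the rate for a *constant* variance. For $d=1$ it is polynomially faster than the rate of Shen et al. (2020) whenever $\alpha<\beta/(4\beta+2)$. The oracle threshold falls to $\beta/(4\beta+4)$.

The reason is that the unresolved part of a rough mean acts as a small noise added to the error. For Gaussian errors, added noise can imitate a change of scale. For other laws it cannot, and the difference can be learned from the residuals.

Several ingredients come from earlier work. Projected scores are due to Small and McLeish (1989) and Waterman and Lindsay (1996). Higher-order orthogonality is developed in Robins et al. (2008) and Bonhomme et al. (2024, 2026). The closest antecedents are Mackey et al. (2018) and Jin et al. (2025), who showed that non-Gaussian treatment noise permits higher-order orthogonal estimation of a coefficient in the partially linear model. Jin et al. estimate the required cumulants from residuals. Learning a score from part of the sample goes back to Bickel (1982), and the form of our constant comes from Korostelev (1993) and Donoho (1994). The new steps are the joint estimation of the scale curve and an efficient orthogonal score, at the lowest order the smoothness allows, and a lower bound that matches it in the constant.

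Section 2 states the theorems and Sect. 3 reduces them to propositions. Section 4 treats the bandwidth and the level, Sect. 5 gives examples, and Sect. 6 concludes. Proofs are in the Appendix.

## 2 Main result

Let $D\subset(0,1)^d$ be a fixed closed cube and $\|\cdot\|_D$ the supremum norm on it. Fix a confidence level $1-a$ with $0<a<1/2$. With $\beta_0=\lceil\beta\rceil-1$, write

$$[\varphi]_\beta=\max_{|\nu|=\beta_0}\sup_{x\ne x'}\frac{|\partial^\nu\varphi(x)-\partial^\nu\varphi(x')|}{|x-x'|^{\beta-\beta_0}},$$

and define $[\cdot]_\alpha$ likewise.

For an integer $k\ge0$ put

$$v_k(G)=\inf\left\{\operatorname{var}\psi(\xi):\ \psi\in C_c^\infty(\mathbb R),\ \mathsf E\,\xi\psi'(\xi)=1,\ \mathsf E\psi^{(j)}(\xi)=0,\ 1\le j\le k\right\},\tag{3}$$

with $\inf\emptyset=\infty$. This definition follows Huber's (1964) variational form of Fisher information and needs no density. By Lemma 1, $v_k(G)=\infty$ exactly when $G$ is Gaussian and $k\ge2$.

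Call $G$ *regular of order* $k\ge1$ if it has a density $g$ with integrable weak derivatives $g^{(j)}=(-1)^jS_jg$, $1\le j\le k$, and if $S_1,\dots,S_k$ and the scale score $S_0(y)=yS_1(y)-1$ belong to $L^3(G)$. Regularity of order 0 means regularity of order 1. For such laws,

$$\frac1{v_k(G)}=\min_{c_1,\dots,c_k}\mathsf E\Big\{S_0(\xi)+\sum_{j=1}^kc_jS_j(\xi)\Big\}^2.\tag{4}$$

The relevant order is given by

$$\omega=\frac{\beta}{2\beta+d},\qquad\kappa=\frac{d\omega}{\alpha},\qquad k^*=\begin{cases}0,&\alpha>\beta,\\ \max\{1,\lfloor\kappa\rfloor\},&\alpha\le\beta.\end{cases}\tag{5}$$

We now describe the estimator. It uses an order $k$, an integer $J$, a knot distance $H$ with $1/H$ an integer, a kernel $K$ and a bandwidth $h$. Split the sample into $3J$ auxiliary folds of size $n_0=\lfloor n/\log n\rfloor$ and a main fold containing the rest. The symbol $\operatorname{ave}$ denotes an average over the fold in use.

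For a fold of size $N$, let $u_i=(X_i-x)/h$, let $K_0$ be the product Epanechnikov density, and let $\hat f(x)=(Nh^d)^{-1}\sum_iK_0(u_i)$. The smoothing weights are

$$w_i(x)=\frac1{Nh^d}\left\{\frac{K(u_i)}{\hat f(x)}+K_0(u_i)\pi_x(u_i)\right\}.\tag{6}$$

Here $\pi_x$ is the polynomial of degree at most $\beta_0$ for which $\sum_iw_i(x)\pi(u_i)=\pi(0)$ for all polynomials $\pi$ of degree at most $\beta_0$. Auxiliary folds use the bandwidth $n^{-1/(2\beta+d)}$.

*Splines.* On each of $J$ folds, fit by least squares a polynomial of degree $\lceil\alpha\rceil-1$ on every cube of the regular partition with side $H$. Call the fits $\hat m_1,\dots,\hat m_J$.

*Starting value.* On a new fold, let $\check\sigma^2(x)=\sum_iw_i(x)\{Y_i-\hat m_1(X_i)\}^2$ and $\check\theta(x)=\log\check\sigma(x)-\operatorname{ave}\log\check\sigma(X_i)$.

*Rounds.* Given the current $\check\theta$, form the residuals $R_{ij}=e^{-\check\theta(X_i)}\{Y_i-\hat m_j(X_i)\}$ and their mean $\bar R_i$ over $j$. Let $\Pi_0=1$ and $\Pi_r(y)=\binom Jr^{-1}\sum_{j_1<\dots<j_r}y_{j_1}\cdots y_{j_r}$. Define

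$$T_i(\phi)=\sum_{r=0}^J\frac{\phi^{(r)}(\bar R_i)}{r!}\,\Pi_r(R_{i1}-\bar R_i,\dots,R_{iJ}-\bar R_i).\tag{7}$$

This is the dual functional of de Boor and Fix (1973). It replaces powers of a fitting error by products of independent fitting errors, a device familiar from functional estimation (Nemirovski 2000).

Let $\|\psi\|_*=\max_{j\le J+k+1}\sup_y(1+y^2)|\psi^{(j)}(y)|$. Fix $\psi_1,\psi_2,\ldots\in C_c^\infty$ with $\|\psi_l\|_*\le1$ whose span is dense in $C_c^\infty$ for this norm. Put $\Psi_n=\{\sum_{l\le\log n}a_l\psi_l:|a_l|\le\log n\}$. On a new fold, solve the quadratic program

$$\begin{gathered}\text{minimize the sample variance of }\psi(\bar R_i)\text{ over }\psi\in\Psi_n,\\ \text{subject to }\operatorname{ave}\bar R_i\psi'(\bar R_i)=1,\quad\operatorname{ave}T_i(\psi^{(j)})=0,\quad1\le j\le k.\end{gathered}\tag{8}$$

Let $\hat\psi$ be a minimizer and $\hat v$ the minimum. On another new fold, compute

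$$\hat Z_i=\check\theta(X_i)+T_i(\hat\psi),\qquad\hat\theta(x)=\sum_iw_i(x)\hat Z_i-\operatorname{ave}\hat Z_i.\tag{9}$$

Then $\hat\theta$ becomes the next $\check\theta$. There are $J$ rounds, and the last application of (9) uses the main fold. The procedure *stops* if (8) is infeasible or one of the quantities above is undefined.

In the theorems, $\hat\theta,\hat\psi,\hat v$ and $w_i$ refer to the last round. The infeasible estimator $\tilde\theta$ is (9) with $\hat Z_i$ replaced by $Z_i=\theta(X_i)+\hat\psi(\bar\sigma\xi_i)$.

The assumptions are as follows.

**(A1)** For given positive $M$ and $L$, we have $\|m\|_\infty\le M$, $[m]_\alpha\le M$, $\|\log\sigma\|_\infty\le M$ and $[\log\sigma]_\beta\le L$.

**(A2)** The error law belongs to the class $\mathcal G$ of laws with mean 0, variance 1 and $(\mathsf E|\xi|^p)^{1/p}\le M_p$ for $p=3,4,\dots$, where the $M_p$ are given finite constants.

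**(A3)** The density $f$ of $X$ is fixed, continuous and positive on $[0,1]^d$. Write $f_D=\min_Df$.

**(A4)** $K$ is Lipschitz and compactly supported, and $\int K\pi=\pi(0)$ for polynomials $\pi$ of degree at most $\beta_0$.

**(A5)** The final bandwidth depends only on the design and the auxiliary folds, and $(\log n)^{-3}\le nh^{2\beta+d}\le(\log n)^6$.

**(A6)** $k\ge k^*$ and $J=\lceil1/\gamma\rceil$, where $0<\gamma\le\min\{1/2-\omega,\ \omega/(k+1)\}$. If $k\ge1$, then $H\asymp n^{-(1-2\gamma)/d}$ and $(1-2\gamma)(k+1)\alpha\ge d(\omega+\gamma)$. If $k=0$, then $H\asymp n^{-1/(2\alpha+d)}$ and $\omega+\gamma\le\alpha/(2\alpha+d)$.

For any $k\ge k^*$, all sufficiently small $\gamma$ satisfy (A6). Probability statements about the procedure are uniform over (A1) and, unless the law is specified, over $\mathcal G$.

**Theorem 1** *Under (A1)–(A6), with probability tending to one, either the procedure stops or*

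$$\|\hat\theta-\tilde\theta\|_\infty\le n^{-\omega-\gamma/2}.$$

*Suppose that the error laws $G_n\in\mathcal G$ converge weakly to $G$ and $v_k(G)<\infty$. Then the probability of stopping tends to zero and $\hat v\le v_k(G)+o_p(1)$. If $G_n=G$, then $\hat v\to v_k(G)$ in probability.*

Let $N_i$ be independent standard normal variables. Let $q_n$ be the $(1-a)$-quantile, given the data, of $\sup_{x\in D}|\sum_iw_i(x)N_i|/\|w(x)\|_2$. As in Armstrong and Kolesár (2018), we allow for the worst-case bias

$$b_n(x)=\sup\Big\{\Big|\sum_iw_i(x)\varphi(X_i)-\varphi(x)\Big|:[\varphi]_\beta\le L\Big\}.$$

The band is

$$\hat\theta(x)\pm\left\{b_n(x)+\|w(x)\|_2\left(\hat v^{1/2}q_n+1/\log n\right)\right\},\qquad x\in D.\tag{10}$$

It is the whole real line if the procedure stops. Doubling and exponentiating gives a band for $\sigma^2(x)/\bar\sigma^2$.

**Theorem 2** *Under (A1)–(A6),*

$$\liminf_{n\to\infty}\ \inf_{m,\sigma}\ \inf_{G\in\mathcal G}P\{\theta(x)\text{ lies in (10) for all }x\in D\}\ge1-a.$$

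*If $nh^{2\beta+d}=(\log n)^{-3}$, the term $b_n(x)$ may be omitted. In that case the coverage tends to exactly $1-a$ at each $G$ with $0<v_k(G)<\infty$.*

To describe the width, let $A$ be the supremum of $\varphi(0)$ over compactly supported $\varphi$ on $\mathbb R^d$ with $[\varphi]_\beta\le1$ and $\|\varphi\|_2\le1$. Put

$$r_n(v)=A\,L^{d/(2\beta+d)}\left\{\frac{2d\,v\log n}{(2\beta+d)f_D\,n}\right\}^{\omega}.\tag{11}$$

For a target $\vartheta\in\{\theta,\log\sigma\}$ and a set $\mathcal H$ of error laws, define the minimax half-width

$$\mathcal W_n(\vartheta,\mathcal H)=\inf\Big\{r:\ \sup_{\hat\vartheta}\ \inf_{m,\sigma}\ \inf_{G'\in\mathcal H}P(\|\hat\vartheta-\vartheta\|_D\le r)\ge1-a\Big\}.$$

Let $\mathcal G_\eta$ consist of the laws in $\mathcal G$ within Lévy distance $\eta$ of $G$.

**Theorem 3** *Assume (A1)–(A3) and (A6) with $k=k^*$, and let $G\in\mathcal G$.*

*(i) For each $\eta>0$ there is a kernel satisfying (A4), not depending on $G$, with the following property. If $v_{k^*}(G)<\infty$ and the error laws $G_n\in\mathcal G$ converge weakly to $G$, then with probability tending to one the band (10), with the data-driven bandwidth (17), has half-width at most $(1+\eta)\,r_n\{v_{k^*}(G)+\eta\}$ throughout $D$.*

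*(ii) Suppose that $G$ is regular of order $k^*$, that $\alpha\ne\beta$ and that $\kappa\notin\{2,3,\dots\}$. For $0<v<v_{k^*}(G)$, all estimators $\hat\vartheta$, including those that use $G$ and $f$, satisfy*

$$\inf_{m,\sigma}P\{\|\hat\vartheta-\theta\|_D\le r_n(v)\}\to0.$$

*When both parts apply,*

$$\lim_{n\to\infty}\frac{\mathcal W_n(\theta,\{G\})}{r_n\{v_{k^*}(G)\}}=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{\mathcal W_n(\theta,\mathcal G_\eta)}{r_n\{v_{k^*}(G)\}}=1.\tag{12}$$

The level behaves differently, because an unknown error law can absorb a small noise that is present everywhere. Put $\alpha_0=\beta d/(4\beta+4d)$.

**Theorem 4** *Assume (A1)–(A3) and $\min(\alpha,\alpha_0)\le1$. Let $G\in\mathcal G$ be non-Gaussian, with $(\mathsf E_G|\xi|^p)^{1/p}+p\le M_p$ for all $p\ge3$. For all sufficiently small $\eta>0$,*

$$\mathcal W_n(\log\sigma,\mathcal G_\eta)\asymp\left(\frac{\log n}n\right)^{\beta/(2\beta+d)}+n^{-4\alpha/(4\alpha+d)}.\tag{13}$$

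*If also $\alpha\ge\alpha_0$ and the conditions of Theorem 3(ii) hold, then (12) holds with $\log\sigma$ in place of $\theta$.*

The condition $\min(\alpha,\alpha_0)\le1$ is automatic when $d\le4$ or $\beta\le4$. The moment condition only asks that the bounds in (A2) leave some room around $G$. For $d=1$ and $\beta=2$, the oracle rate for $\sigma^2$ needs $\alpha\ge1/6$ at non-Gaussian laws, compared with the worst-case threshold $1/5$. For the shape, any $\alpha>0$ is enough.

## 3 Error decomposition

Write $A_n\prec B_n$, or $A_n=O_\prec(B_n)$, if $P(|A_n|>n^{c}B_n)=O(n^{-c'})$ uniformly over the model for all $c,c'>0$. Such bounds absorb logarithmic factors and survive maxima over polynomially many terms. They are asserted only on the event that the procedure has not yet stopped.

Put $\delta=n^{-\omega}$ and $\epsilon=(\delta n^{-\gamma})^{1/(k+1)}$. By (A6),

$$\epsilon\le n^{-\gamma},\qquad\delta\le\min(\epsilon^k,n^{-\gamma}),\qquad n^{-1/2}\le\delta n^{-\gamma}=\epsilon^{k+1}.\tag{14}$$

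Call a weight vector on a fold *admissible* if it depends only on the design, $\|w\|_1\prec1$ and $\|w\|_2\prec\delta$. Equal weights are admissible. By Lemma 2, so are the weights (6) for fixed $x$ and $h$.

Let $\zeta_i=\bar\sigma\xi_i$, $\Delta=\theta-\check\theta$, $U_j=m-\hat m_j$ and $U=(U_1,\dots,U_J)$. For $r\ge1$ define

$$\mu_0(\phi)=\mathsf E\,\zeta\phi'(\zeta),\qquad\mu_r(\phi)=\mathsf E\phi^{(r)}(\zeta),\qquad V_r(w)=\sum_iw_ie^{-r\theta(X_i)}\Pi_r\{U(X_i)\}.$$

These expectations hold $\phi$ fixed. In any round,

$$\sum_iw_i(\hat Z_i-Z_i)=\mathrm I+\mathrm{II}+\mathrm{III},\tag{15}$$

where

$$\mathrm I=\{\mu_0(\hat\psi)-1\}\sum_iw_i\Delta(X_i),\qquad\mathrm{II}=\sum_{r=1}^k\frac{\mu_r(\hat\psi)}{r!}V_r(w),$$

and III is the remainder in Proposition 2. The next three propositions assume (A1)–(A6).

**Proposition 1** *We have $\max_j\|U_j\|_\infty\prec n^{-\gamma}$. For admissible $w$ and $1\le r\le J$, we have $V_r(w)\prec\epsilon^{\min(r,k+1)}$.*

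**Proposition 2** *Suppose that $\|\Delta\|_\infty\prec\tau$ at the start of a round, where $\delta\le\tau\le n^{-\gamma}$. Let $w$ be admissible on either fold of that round. Uniformly over $\phi=\psi^{(j)}$ with $\psi\in\Psi_n$ and $0\le j\le k$,*

$$\sum_iw_iT_i(\phi)=\sum_iw_i\phi(\zeta_i)+\mu_0(\phi)\sum_iw_i\Delta(X_i)+\sum_{r=1}^k\frac{\mu_r(\phi)}{r!}V_r(w)+O_\prec(\tau n^{-\gamma}).$$

**Proposition 3** *Under the hypothesis of Proposition 2, a solution of (8) satisfies*

$$\mu_0(\hat\psi)-1\prec n^{-\gamma},\qquad\hat v-\operatorname{var}\hat\psi(\zeta)\prec n^{-\gamma},\qquad\mu_j(\hat\psi)\prec\tau+\epsilon^{k+1-j}\quad(1\le j\le k).$$

*If the error laws converge weakly to $G$ and $v_k(G)<\infty$, then (8) is feasible with probability tending to one and $\hat v\le v_k(G)+o_p(1)$. If they equal $G$, then $\hat v=v_k(G)+o_p(1)$.*

By these propositions and (14), all three terms in (15) obey the same bound, so

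$$\sum_iw_i(\hat Z_i-Z_i)\prec\tau n^{-\gamma}.\tag{16}$$

Each round therefore gains a factor $n^{-\gamma}$ until the oracle rate is reached. This leads to Theorems 1 and 2.

The lower bounds are contained in two further propositions, which assume (A1)–(A3).

**Proposition 4** *Let $G$ be regular of order $k$. Suppose that $k=0$, or that $k=1$ and $\alpha<\beta$, or that $2\le k<\kappa$. For $0<v<v_k(G)$ and $\vartheta\in\{\theta,\log\sigma\}$,*

$$\sup_{\hat\vartheta}\inf_{m,\sigma}P\{\|\hat\vartheta-\vartheta\|_D\le r_n(v)\}\to0.$$

*When $k=0$, this holds even if $m=0$ is known.*

**Proposition 5** *Let $\alpha<d/4$ and let $G$ satisfy the moment condition of Theorem 4. For each $\eta>0$ there is $c>0$ such that $\mathcal W_n(\log\sigma,\mathcal G_\eta)\ge c\,n^{-4\alpha/(4\alpha+d)}$ for large $n$.*

## 4 Implementation

Let $\hat f_D$ be a consistent estimator of $f_D$ based on the design, such as the minimum over $D$ of a kernel density estimator. With $\hat v_+=\max(\hat v,1/\log n)$, the bandwidth in Theorem 3 is

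$$h=\left\{\frac{2d\,\hat v_+\log n}{(2\beta+d)L^2\hat f_D\,n}\right\}^{1/(2\beta+d)},\tag{17}$$

truncated to the range in (A5). Since $\hat v=O(\log^4n)$, the truncation is inactive with probability tending to one. The undersmoothed band of Theorem 2 does not require $L$.

To test homoscedasticity, reject when (10) excludes zero somewhere in $D$. By Theorem 2, the asymptotic level is at most $a$, uniformly over $\mathcal G$.

We estimate the level from close pairs, as Shen et al. (2020) do for a constant variance. Suppose that $\alpha'=\min(\alpha,\alpha_0)\le1$, and put $\varrho_n=n^{-4\alpha'/(4\alpha'+d)}$. Then $\varrho_n\ge\delta$, with equality when $\alpha\ge\alpha_0$.

Partition $[0,1]^d$ into cubes of side $H'\asymp n^{-2/(4\alpha'+d)}$. From each cube containing at least two points of the main fold, take the first two. Let $\mathcal P$ be the set of these pairs, and let $\operatorname{ave}_{\mathcal P}$ average over their members. With $\check\theta$ the input to the last round, set

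$$\hat s^2=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\frac{(Y_i-Y_j)^2}{e^{2\check\theta(X_i)}+e^{2\check\theta(X_j)}},\qquad\hat\Lambda=\log\hat s-\mathbf 1\{\alpha\ge\alpha_0\}\big\{\operatorname{ave}_{\mathcal P}T_i(\hat\psi)-\operatorname{ave}\hat Z_i\big\}.\tag{18}$$

**Proposition 6** *Assume (A1)–(A6) and $\alpha'\le1$. Unless the procedure stops, $\hat\Lambda-\log\bar\sigma=O_p\{(1+\hat v^{1/2})\varrho_n\}$.*

Shifting (10) by $\hat\Lambda$ and widening it by $(1+\hat v^{1/2})\varrho_n\log\log n$ thus gives an SCB for $\log\sigma$ that is asymptotically valid uniformly over $\mathcal G$. If $\alpha\ge\alpha_0$ and $v_k(G)<\infty$, the added width is $o_p\{r_n(1)\}$.

## 5 Examples

On the scale of $\log\sigma$, the infeasible estimator of Cai and Yang (2015) has variance constant $(\mathsf E\xi^4-1)/4$. Table 1 compares this with $v_k$. Its entries come from exact calculation.

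**Table 1** Variance constants, with the ranges of $\alpha$ to which they apply when $d=1$ and $\beta=2$

| Error law | $(\mathsf E\xi^4-1)/4$ | $v_0=v_1$ ($\alpha>1/5$) | $v_2=v_3$ ($1/10<\alpha<1/5$) | $v_4=v_5$ ($1/15<\alpha<1/10$) |
|---|---|---|---|---|
| Normal | 0.50 | 0.50 | $\infty$ | $\infty$ |
| Logistic | 0.80 | 0.70 | 5.56 | 14.53 |
| Laplace | 1.25 | 1 | 1 | 1 |

*Logistic errors.* Since $v_k$ is scale invariant, take $\xi$ standard logistic. Then $t=\tanh(\xi/2)$ is uniform on $(-1,1)$, the score $S_j$ is a centred polynomial of degree $j$ in $t$, and $S_0=t\log\{(1+t)/(1-t)\}-1$. For the Legendre polynomial $P_j$, the moment $\mathsf ES_0P_j(t)$ is $2/\{(j-1)(j+2)\}$ for even $j\ge2$ and zero otherwise. By (4),

$$\frac1{v_k}=\sum_{j>k,\ j\text{ even}}\frac{4(2j+1)}{(j-1)^2(j+2)^2}.$$

For $d=1$ and $\beta=2$, the minimax width jumps by the factor $(v_2/v_1)^{2/5}\approx2.29$ as $\alpha$ falls through $1/5$.

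*Laplace errors.* Here $S_0=\sqrt2|y|-1$, so $v_0=1$. Also $\mathsf E\psi''(\xi)=2\{\mathsf E\psi(\xi)-\psi(0)\}$. If $\psi$ vanishes near zero and $\mathsf E\psi=\mathsf E\psi'=0$, it follows that $\mathsf E\psi^{(j)}=0$ for all $j$. Such functions approximate $S_0$ in $L^2(G)$, so $v_k=1$ for every $k$.

Theorem 3(i) and Proposition 4 with $k=0$ now match for every $\alpha>0$. Thus the band (10), which uses neither $m$ nor $G$, comes arbitrarily close to the best width available when both are known.

## 6 Conclusions

In model (1) with all error moments finite, a Hölder mean cannot slow the estimation of the shape of the variance function at any non-Gaussian law, even when that law is unknown. For regular densities and noncritical $\alpha$, its whole effect on the minimax width is the factor $\{v_{k^*}(G)/v_0(G)\}^{\omega}$. Any loss of rate for $\sigma^2$ is confined to the single number $\bar\sigma$.

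The results have limits. The independence of $\xi$ and $X$ is used throughout, and $\alpha,\beta$ are taken as known. At $\alpha=\beta$ or $\kappa\in\{2,3,\dots\}$, our bounds only place the constant between two neighbouring steps. Theorem 4 does not cover $\min(\alpha,\alpha_0)>1$. At the Gaussian law with $k\ge2$, Proposition 3 and Stein's identity show that the procedure stops with probability tending to one. Finally, the repeated sample splitting serves the asymptotic proof, and finite-sample behaviour has not been examined.

## Appendix A

The letters $c$ and $C$ denote positive constants that may change between occurrences. A *fine grid* has mesh $n^{-C}$ for a sufficiently large $C$. For independent centred variables and $p\ge2$, we use the Marcinkiewicz–Zygmund inequality $\|\sum_iA_i\|_{L^p}^2\le C_p\sum_i\|A_i\|_{L^p}^2$.

### A.1 Preliminaries

**Lemma 1** *If $G$ is Gaussian and $k\ge2$, then $v_k(G)=\infty$. Otherwise the $k+1$ linear functionals in (3) are linearly independent, so $v_k(G)<\infty$. If $G$ is regular of order $k$, then (4) holds.*

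*Proof* The first claim is Stein's identity $\mathsf E\xi\psi'(\xi)=\mathsf E\psi''(\xi)$.

Suppose that $c_0\mathsf E\xi\psi'+\sum_{j=1}^kc_j\mathsf E\psi^{(j)}=0$ on $C_c^\infty$. By smooth truncation the identity extends to $\psi(y)=e^{\mathrm ity}$. The characteristic function therefore satisfies

$$c_0t\,\widehat G'(t)+\sum_{j=1}^kc_j(\mathrm it)^j\widehat G(t)=0.$$

If $c_0=0$, all $c_j$ vanish, because $\widehat G\ne0$ near zero. Otherwise $\widehat G$ is the exponential of a polynomial of degree at most $k$. A characteristic function of this form is Gaussian or degenerate (Marcinkiewicz 1939). As the variance is one, $G$ is Gaussian and $k\ge2$.

For regular $G$, integration by parts identifies the functionals with $\mathsf E\psi S_j$, $0\le j\le k$, and each $S_j$ has mean zero. The space $C_c^\infty$ is dense in $L^2(G)$, hence also in every closed affine subspace of finite codimension. So (3) may be minimized over $L^2(G)$, and orthogonal projection gives (4). ∎

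For $K$ supported in a cube $Q_R=[-R,R]^d$, let $b(K)$ be the supremum of $|\int K\varphi-\varphi(0)|$ over $\varphi$ on $Q_R$ with $[\varphi]_\beta\le1$.

**Lemma 2** *Outside a design event of probability $O(n^{-c})$ for every $c$, the following holds for all $x\in[0,1]^d$ and all $h$ in the range of (A5). At most $CNh^d$ of the weights (6) are nonzero. Each is bounded by $C/(Nh^d)$ and is locally Lipschitz in $(x,h)$ with constant $C/(Nh^{d+1})$. Hence*

$$\|w(x)\|_1\le C,\qquad\|w(x)\|_2\asymp(Nh^d)^{-1/2},\qquad b_n(x)\le Ch^\beta.$$

*Moreover, uniformly in $x\in D$ and $h$,*

$$Nh^df(x)\|w(x)\|_2^2=\|K\|_2^2+o_p(1),\qquad b_n(x)\le Lh^\beta\{b(K)+o_p(1)\}.$$

*Proof* Extend $f$ by zero. For compactly supported Lipschitz $F$, Bernstein's inequality on a fine grid gives, uniformly in $(x,h)$,

$$(Nh^d)^{-1}\sum_iF(u_i)=\int F(u)f(x+hu)\,du+O_\prec(\delta).$$

At least one orthant of each window lies in the unit cube. Thus $\hat f(x)$ and the eigenvalues of the Gram matrix defining $\pi_x$ are bounded above and away from zero. This gives the bounds on individual weights. The lower bound on $\|w\|_2$ follows from $\sum_iw_i=1$, and the bound on $b_n$ from Taylor's theorem.

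On $D$, continuity of $f$ and (A4) give $\hat f\to f$ and $\pi_x\to0$ uniformly. This proves the limit for $\|w\|_2^2$, and shows that $\sum_iw_i(x)F(u_i)\to\int KF$ for each continuous $F$. In $b_n(x)$ we may subtract the Taylor polynomial at $x$ and rescale. The resulting functions on $Q_R$ form a totally bounded set in the supremum norm, so the convergence is uniform over them. ∎

**Lemma 3** *For every $\eta>0$ there is a kernel satisfying (A4) with $b(K)+\|K\|_2\le(1+\eta)A$.*

*Proof* This is a compactly supported form of the duality in Donoho (1994). Let $R\ge1$ and suppose that $\max([\varphi]_\beta,\|\varphi\|_2)\le1$ on $Q_R$. Comparison with Taylor polynomials on unit cubes bounds all derivatives of $\varphi$ of order at most $\beta_0$, independently of $R$. In particular $A<\infty$.

Take a smooth $\chi$ supported inside $Q_1$ with $0\le\chi\le1=\chi(0)$. Leibniz's rule gives $[\varphi\chi(\cdot/R)]_\beta\le1+CR^{-(\beta-\beta_0)}$. For large $R$, every $\varphi$ on $Q_R$ thus obeys

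$$|\varphi(0)|\le(1+\eta/2)A\max([\varphi]_\beta,\|\varphi\|_2).$$

Apply the Hahn–Banach theorem to the diagonal in the product of the Hölder space and $L^2(Q_R)$. It gives $\varphi(0)=\int K\varphi+\lambda(\varphi)$, where $|\lambda(\varphi)|\le b[\varphi]_\beta$ and $b+\|K\|_2\le(1+\eta/2)A$. In particular $K$ reproduces polynomials of degree at most $\beta_0$.

Approximate $K$ in $L^2(Q_R)$ by smooth compactly supported functions with the same moments up to that degree. The change in $b(K)$ is at most $C_R$ times the $L^2$ error. ∎

The next lemma is a special case of Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017).

**Lemma 4** *Let $A_1,\dots,A_N$ be independent centred vectors in $\mathbb R^p$, with $N\ge4$, $p\ge3$, $|A_{il}|\le B$ and $\sum_i\mathsf EA_{il}^2=1$ for each $l$. Let $\Gamma$ be centred Gaussian with the covariance of $\sum_iA_i$. The distribution functions of $\max_l|\sum_iA_{il}|$ and $\max_l|\Gamma_l|$ differ by at most $C\{B^2\log^7(pN)\}^{1/6}$. The latter variable lies in any interval of length $t$ with probability at most $Ct\sqrt{\log p}$.*

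### A.2 Proof of Propositions

*Proof of Proposition 1* By Bernstein's inequality, the following holds outside a design event of probability $O(n^{-c})$ for every $c$. Each spline cube $Q$ contains at most $CnH^d$ points, and at most $Cn_0H^d$ from each auxiliary fold. In each spline fold, the Gram matrix of the rescaled monomials on $Q$ has least eigenvalue of order $n_0H^d$.

Condition on such a design. Polynomial reproduction and the Marcinkiewicz–Zygmund inequality give

$$|\mathsf EU_j(x)|\le CH^\alpha,\qquad\big\|\sup_Q|U_j|\big\|_{L^p}\le C_p\{H^\alpha+(n_0H^d)^{-1/2}\}.$$

If $k=0$, it follows that $\|U_j\|_\infty\prec\epsilon$, which proves both claims. If $k\ge1$, then $H^\alpha\le C\epsilon$ and $nH^d\asymp n^{2\gamma}$, so $\|U_j\|_\infty\prec n^{-\gamma}$.

The $U_j$ are conditionally independent and $\Pi_r$ is multilinear. Hence $|\mathsf EV_r(w)|\le C\epsilon^r\|w\|_1$. The contributions of different cubes to $V_r(w)$ are also independent. That of $Q$ has $L^p$ norm at most $C_p(n^{-\gamma}\sqrt{\log n})^r\sum_{X_i\in Q}|w_i|$. By Cauchy–Schwarz,

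$$\sum_Q\Big(\sum_{X_i\in Q}|w_i|\Big)^2\le Cn^{2\gamma}\|w\|_2^2.$$

Consequently $V_r(w)-\mathsf EV_r(w)\prec\delta n^{-(r-1)\gamma}$. By (14), this bound is at most $\epsilon$ for $r=1$ and at most $\epsilon^{k+1}$ for $r\ge2$. ∎

*Proof of Proposition 2* By linearity it suffices to take $\phi=\psi_l^{(j)}$. For $y\in\mathbb R^J$ we have $\partial_z\Pi_r(y-z\mathbf 1)=-r\Pi_{r-1}(y-z\mathbf 1)$. The following derivative therefore telescopes:

$$\frac{d}{dz}\sum_{r=0}^J\frac{\phi^{(r)}(z)}{r!}\Pi_r(y-z\mathbf 1)=\frac{\phi^{(J+1)}(z)}{J!}\Pi_J(y-z\mathbf 1).\tag{19}$$

Write $\Delta_i=\Delta(X_i)$. Then $R_{ij}=e^{\Delta_i}\zeta_i+e^{-\check\theta(X_i)}U_j(X_i)$. Integrate (19) from $e^{\Delta_i}\zeta_i$ to $\bar R_i$. Proposition 1 and $J\gamma\ge1$ give

$$T_i(\phi)=\sum_{r=0}^J\frac{\phi^{(r)}(e^{\Delta_i}\zeta_i)}{r!}e^{-r\check\theta(X_i)}\Pi_r\{U(X_i)\}+O_\prec(n^{-1}).$$

Because of the weight $1+y^2$ in $\|\cdot\|_*$, the term with $r=0$ is $\phi(\zeta_i)+\Delta_i\zeta_i\phi'(\zeta_i)+O_\prec(\tau^2)$. In each other term, replacing $\check\theta$ by $\theta$, and so $\Delta_i$ by zero, costs $O_\prec(\tau n^{-\gamma})$.

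Given the design and the earlier folds, the $\zeta_i$ of the current fold are i.i.d. Hoeffding's inequality yields

$$\sum_iw_i\Delta_i\{\zeta_i\phi'(\zeta_i)-\mu_0(\phi)\}\prec\tau\delta,$$

$$\sum_iw_ie^{-r\theta(X_i)}\Pi_r\{U(X_i)\}\{\phi^{(r)}(\zeta_i)-\mu_r(\phi)\}\prec\delta n^{-\gamma},\qquad r\ge1.$$

Finally, $V_r(w)\prec\delta n^{-\gamma}$ for $r>k$. All these errors are $O_\prec(\tau n^{-\gamma})$. ∎

*Proof of Proposition 3* We have $\bar R_i=e^{\Delta_i}\zeta_i+O_\prec(n^{-\gamma})$. Uniformly over $\Psi_n$, replacing $\bar R_i$ by $\zeta_i$ therefore changes $\psi(\bar R_i)$ and $\bar R_i\psi'(\bar R_i)$ by $O_\prec(n^{-\gamma})$. Hoeffding's inequality, applied to $\psi_l$, $y\psi_l'$ and $\psi_l\psi_{l'}$, gives the first two bounds.

Proposition 2 with equal weights gives, uniformly over $\Psi_n$ and $1\le j\le k$,

$$\operatorname{ave}T_i(\psi^{(j)})=\mu_j(\psi)+\sum_{r=1}^k\frac{\mu_{j+r}(\psi)}{r!}V_r(w)+O_\prec(\tau).\tag{20}$$

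The left side vanishes at $\hat\psi$. Also $V_r(w)\prec\epsilon^r$ and $\mu_{j+r}(\hat\psi)\prec1$. Downward induction from $j=k$ now yields

$$\mu_j(\hat\psi)\prec\tau+\sum_{r=1}^{k-j}(\tau+\epsilon^{k+1-j-r})\epsilon^r+\epsilon^{k+1-j}\prec\tau+\epsilon^{k+1-j}.$$

For feasibility, take any sequence of parameters and pass to a subsequence on which $\bar\sigma$ converges. The law of $\zeta$ then converges to a rescaling of $G$, which has the same $v_k$. Let $\mu^\infty=(\mu_0,\dots,\mu_k)$ under this limit.

By Lemma 1 and density, the span of the $\psi_l$ contains $\chi_0,\dots,\chi_k$ whose images under $\mu^\infty$ are the unit vectors. For any $\eta>0$ it also contains $\psi^\circ$ with $\mu^\infty(\psi^\circ)=(1,0,\dots,0)$ and limiting variance at most $v_k(G)+\eta$. On these finitely many functions, the empirical constraints converge in probability to $\mu^\infty$. Hence $\psi^\circ+\sum_ja_j\chi_j$ is feasible, with probability tending to one, for some $a_j=o_p(1)$. It follows that $\hat v\le v_k(G)+\eta+o_p(1)$.

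If the error law equals $G$, then $\hat\psi(\bar\sigma\,\cdot)$ satisfies the constraints in (3) up to $O_\prec(n^{-\gamma})$. Adding $O_\prec(n^{-\gamma})$ multiples of a fixed dual basis for $G$ makes them exact. Thus $\hat v\ge v_k(G)-o_p(1)$. ∎

*Proof of Proposition 4* Let $c_1,\dots,c_k$ attain the minimum $I=1/v_k(G)$ in (4), and let $c_1=0$ if $k=0$. We combine Korostelev's (1993) independent signs with a random mean whose local distribution depends on the scale.

*Step 1. The prior.* Choose $v'\in(v,v_k(G))$, then $f'>f_D$ close to $f_D$, and then $\varphi$ nearly attaining the supremum $A$. These choices can be made so that

$$h=\left\{\frac{2dv'\log n}{(2\beta+d)L^2f'n}\right\}^{1/(2\beta+d)}$$

satisfies $Lh^\beta\varphi(0)=(1+2c_*)r_n(v)$ for some $c_*>0$.

In a subcube of $D$ where $f\le f'$, place $B\asymp h^{-d}$ disjoint *blocks* of side $Rh$ with centres $x_l$. With independent uniform signs $s_l$, let

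$$\log\sigma(x)=t(x)=Lh^\beta\sum_{l=1}^Bs_l\,\varphi\{(x-x_l)/h\}.$$

For a large fixed $R$, the supports are far enough apart that $[t]_\beta\le L$. Put $\bar t=\|t\|_\infty\asymp h^\beta$. If $k\ge1$, the hypotheses imply $\alpha<\beta$, and so $[t]_\alpha\to0$.

Suppose first that $k\ge2$. Divide each block into *cells* $Q$ of side $b$, where $nb^d\asymp(\log n)^{-2}$. Let $\chi_Q$ be smooth, supported in $Q$, between 0 and 1, and equal to 1 except within distance $b/\log^2n$ of the boundary. Its derivatives of order $j$ can be taken to be $O\{(\log^2n/b)^j\}$.

Let $\rho$ be the logistic density with scale $\epsilon_0=b^\alpha(\log n)^{-2\alpha-2}$. Then $|\rho^{(j)}|\le C_j\epsilon_0^{-j}\rho$. Define

$$\nu_t=\rho+t\sum_{j=2}^k(-1)^jc_j\rho^{(j)},\qquad m(x)=c_1t(x)+\sum_QW_Q\chi_Q(x).\tag{21}$$

Since $k<\kappa$, we have $\bar t\epsilon_0^{-k}\to0$. Thus $\nu_t$ is a probability density and $\nu_t/\rho\to1$ uniformly for $|t|\le\bar t$. Given the signs, the $W_Q$ are independent with densities $\nu_{t_Q}$, where $t_Q$ is the value of $t$ at the centre of $Q$.

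With prior probability tending to one, $\max_Q|W_Q|\le3\epsilon_0\log n$. On this event $[m]_\alpha\to0$, and (A1) holds.

If $k\le1$, take $m=c_1t$. In that case regard each observation below as a good cell of its own, and omit all terms and integrals involving $u$ or $W$.

*Step 2. One cell.* Condition on the design, and consider a cell with points $X_1,\dots,X_N$. Put $t_i=t(X_i)$. For $0\le\lambda\le1$, let $p_\lambda$ be the joint density of

$$Y_i=\lambda c_1t_i+\chi_Q(X_i)W+e^{\lambda t_i}\xi_i,\qquad W\sim\nu_{\lambda t_Q}.$$

Then $p_1$ is the density of the data in the cell given the sign, while $p_0$ does not depend on the sign. Write $p_\lambda(y)=\int F(y,u)\nu_{\lambda t_Q}(u)\,du$, where

$$F=\prod_ie^{-\lambda t_i}g(z_i),\qquad z_i=e^{-\lambda t_i}\{y_i-\lambda c_1t_i-\chi_Q(X_i)u\}.$$

By regularity, $p_\lambda(y)$ is absolutely continuous in $\lambda$ for almost every $y$. Differentiating, and integrating by parts in $u$, gives $\partial_\lambda p_\lambda=p_\lambda\,\mathsf E(\Gamma\mid Y)$, where

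$$\Gamma=\sum_it_i\{S_0(z_i)+c_1e^{-\lambda t_i}S_1(z_i)\}+t_Q\frac{\rho(u)}{\nu_{\lambda t_Q}(u)}\sum_{j=2}^kc_j\frac{\partial_u^jF}F\tag{22}$$

is evaluated at $(Y,W)$. At that point the $z_i$ are the independent errors $\xi_i$.

By Leibniz's rule, $\partial_u^jF/F$ is a sum of $N^j$ terms. Each is a bounded multiple of a product of at most $j$ scores with distinct arguments $\xi_i$. Hence $\|\Gamma\|_{L^2}\le C\bar tN^k$ when $k\ge2$.

Call a nonempty cell *good* if $N=1$ and $\chi_Q(X_1)=1$, and *bad* otherwise. In a good cell, $\partial_u^jF/F=e^{-j\lambda t_1}S_j(z_1)$. Also $t_Q-t_1=o(\bar t)$, because $b/h\to0$. Therefore

$$\|\Gamma\|_{L^2}\le|t_1|\sqrt I+o(\bar t),\qquad\|\Gamma\|_{L^3}\le C\bar t.$$

For $q=2,3$, the Jensen and Minkowski inequalities give $\|p_1^{1/q}-p_0^{1/q}\|_q\le q^{-1}\sup_\lambda\|\Gamma\|_{L^q}$. Uniformly over good cells, it follows that

$$\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le\tfrac14It_1^2+o(\bar t^2),\qquad\|p_1^{1/3}-p_0^{1/3}\|_3^3\le C\bar t^3.\tag{23}$$

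*Step 3. One block.* Fix a small $\eta>0$. Call a block *typical* if it contains at most $Cnh^d$ points and, with sums restricted to the block,

$$\sum_it(X_i)^2\le(1+\eta)nf'L^2h^{2\beta+d},\qquad\sum_{Q\text{ bad}}N_Q^{2k}\le nh^d(\log n)^{-3/2}.$$

The last sum has expectation at most

$$C(h/b)^d\{(nb^d)^2+nb^d/\log^2n\}=O(nh^d/\log^2n).$$

By the Chebyshev and Markov inequalities, each block is typical with probability $1-o(1)$, uniformly over blocks. With probability tending to one, at least half of the blocks are therefore typical.

In a typical block, let $P_+$ and $P_-$ be the laws of the responses for the two signs, and let $P_0$ be the law at $\lambda=0$. Fix a sign. The bad cells have total squared Hellinger distance at most $C\bar t^2nh^d(\log n)^{-3/2}=o(1)$. Their joint likelihood ratio thus tends to one in $P_0$-probability.

For a good cell put $\ell=\log(p_0/p_1)$ and $\mathcal A=\{|\ell|\le\eta\}$. On $\mathcal A^c$ we have $\max(p_0,p_1)\le C_\eta|p_1^{1/3}-p_0^{1/3}|^3$. By (23), $\mathcal A^c$ has probability at most $C_\eta\bar t^3$ under either density. Since $nh^d\bar t^3\to0$, all the events $\mathcal A$ in the block occur with $P_0$-probability tending to one.

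On $\mathcal A$ we have $\ell-1+e^{-\ell}\le(2+C\eta)(1-e^{-\ell/2})^2$. Consequently

$$\mathsf E_0\,\ell\mathbf 1_{\mathcal A}\le(2+C\eta)\|\sqrt{p_1}-\sqrt{p_0}\|_2^2+C_\eta\bar t^3,\qquad\mathsf E_0\,\ell^2\mathbf 1_{\mathcal A}\le C\bar t^2.$$

Sum over the cells, using (23) and $nf'L^2h^{2\beta+d}=\{2+o(1)\}v'\log B$. The total variance is $O(\log n)$, so Chebyshev's inequality gives

$$P_0\left\{dP_\pm/dP_0\ge B^{-Iv'-C\eta}\text{ for both signs}\right\}\to1.\tag{24}$$

Since $Iv'<1$, we can choose $\eta$ so that $Iv'+C\eta\le1-c$ for some $c>0$. By (24), the Bayes error for the sign, $\frac12\int\min(dP_+,dP_-)$, is at least $B^{-1+c}/4$.

*Step 4. All blocks.* Given the design, the blocks are independent. Any rule therefore recovers all signs with probability at most

$$(1-B^{-1+c}/4)^{B/2}+o(1)\to0.$$

Under the prior, $\log\bar\sigma=\int tf$ has mean zero and variance $O(h^{2\beta+d})$. Thus $|\log\bar\sigma|\le c_*r_n(v)$ with probability tending to one. On this event, for either target, $\|\hat\vartheta-\vartheta\|_D\le r_n(v)$ forces $\operatorname{sign}\hat\vartheta(x_l)=s_l$ for every $l$. Since (A1) holds with prior probability tending to one, the proposition follows. ∎

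*Proof of Proposition 5* We use Gaussian moment matching, as in Wang et al. (2008) and Shen et al. (2020). Let $b=n^{-2/(4\alpha+d)}$ and $\tau=c'b^\alpha$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{z\in\mathbb Z^d}\chi^2(x-z)=1$, and an integer $q$ with $n\tau^{2q}\to0$. Let the $W_z$ be i.i.d. bounded variables sharing their first $2q-1$ moments with $N(0,1)$. Gauss–Hermite quadrature provides such a law.

For a small fixed $s>0$, with $\xi_i\sim G$ and independent standard normal $N_i$, compare

$$P_0:\quad Y_i=\sqrt{s^2+\tau^2}\,N_i+\sqrt{1-s^2}\,\xi_i,$$

$$P_1:\quad Y_i=\tau\sum_zW_z\chi(X_i/b-z)+sN_i+\sqrt{1-s^2}\,\xi_i.$$

The error variances are $1+\tau^2$ and 1. For small $s$ and large $n$, both standardized error laws lie in $\mathcal G_\eta$. For small $c'$, the random mean satisfies (A1). Dropping the common term $\sqrt{1-s^2}\,\xi_i$ can only increase total variation distance, so we drop it.

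Let $P_2$ be $P_1$ with standard normal $W_z$. Given the design, replace the coefficients one at a time. Each replacement acts along a vector of length at most $\tau\sqrt{n_z}$, where $n_z$ counts the points in the support of the $z$th function. Taylor expansion of the normal density in $L^1$ bounds its cost by $C(\tau^2n_z)^q$. Since $nb^d\le1$, we have $\sum_z\mathsf En_z^q\le Cn$. Hence the distance between $P_1$ and $P_2$ is $O(n\tau^{2q})=o(1)$.

Under $P_2$, the conditional covariance is $s^2\mathbf I+\tau^2\Sigma$. Here $\Sigma$ is a correlation matrix, with $\Sigma_{ij}=0$ unless $|X_i-X_j|\le Cb$. Relative to $(s^2+\tau^2)\mathbf I$, the eigenvalues $\lambda$ of this covariance exceed $1/2$, so $\lambda-1-\log\lambda\le2(\lambda-1)^2$. The Kullback–Leibler divergence of $P_2$ from $P_0$ is thus at most

$$s^{-4}\tau^4\,\mathsf E\sum_{i\ne j}\Sigma_{ij}^2\le Cs^{-4}\tau^4n^2b^d=Cs^{-4}c'^4.$$

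For small $c'$, the total variation distance between $P_0$ and $P_1$ is eventually below $(1-2a)/2$. The two values of $\log\sigma$ differ by $\frac12\log(1+\tau^2)$, and $\tau^2\asymp n^{-4\alpha/(4\alpha+d)}$. No estimator can be within $\tau^2/8$ of the truth with probability close to $1-a$ or higher under both. ∎

*Proof of Proposition 6* Since $\alpha'<d/4$, we have $nH'^d\to0$ and $\mathsf E|\mathcal P|\asymp n^2H'^d\asymp\varrho_n^{-2}$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so $\operatorname{var}|\mathcal P|\le\mathsf E|\mathcal P|$. We may therefore restrict to designs with $|\mathcal P|\ge c\varrho_n^{-2}$.

The proof of Theorem 1 below shows that $\|\Delta\|_\infty\prec\delta$ in the last round. Given the design and the auxiliary folds, the summands of $\hat s^2$ are independent, with bounded variances when $\|\Delta\|_\infty\le1$. The one indexed by $(i,j)$ has mean

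$$\bar\sigma^2\{1+\Delta(X_i)+\Delta(X_j)\}+O\big(H'^{2\alpha'}+\|\Delta\|_\infty^2+\|\Delta\|_\infty H'^{\min(\beta,1)}\big).$$

Hence $\log\hat s=\log\bar\sigma+\operatorname{ave}_{\mathcal P}\Delta(X_i)+O_p(\varrho_n)$. If $\alpha<\alpha_0$, then $\delta/\varrho_n$ is polynomially small and the claim follows.

If $\alpha\ge\alpha_0$, then $\varrho_n=\delta$, so equal weights on the members of $\mathcal P$ are admissible. Two applications of (16) give

$$\operatorname{ave}_{\mathcal P}T_i(\hat\psi)-\operatorname{ave}\hat Z_i=\operatorname{ave}_{\mathcal P}\Delta(X_i)+\operatorname{ave}_{\mathcal P}\hat\psi(\zeta_i)-\operatorname{ave}\hat\psi(\zeta_i)+o_p(\delta).$$

By Proposition 3, the difference of the two averages of $\hat\psi$ is $O_p\{(1+\hat v^{1/2})\delta\}$. Subtraction proves the claim. ∎

### A.3 Proof of Theorems

*Proof of Theorem 1* By (A2), $\max_i|\xi_i|\prec1$. Proposition 1 then gives $\{Y_i-\hat m_1(X_i)\}^2=\sigma^2(X_i)\xi_i^2+O_\prec(n^{-\gamma})$. By (A1), $[\sigma^2]_\beta\le C$. Lemma 2 and the Marcinkiewicz–Zygmund inequality on a fine grid yield $\|\check\sigma^2-\sigma^2\|_\infty\prec n^{-\gamma}$. The starting value therefore satisfies $\|\Delta\|_\infty\prec n^{-\gamma}$.

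Suppose that a round starts with $\|\Delta\|_\infty\prec\tau$, where $\delta\le\tau\le n^{-\gamma}$. Apply (16) to equal weights and to the weights (6) on a fine grid of $(x,h)$. Lemma 2 and $\max_i|\hat Z_i-Z_i|\prec1$ extend the bound to all $(x,h)$, including a data-driven $h$. Thus $\|\hat\theta-\tilde\theta\|_\infty\prec\tau n^{-\gamma}$.

Put $Z_i^\circ=\hat\psi(\zeta_i)-\mathsf E\hat\psi(\zeta)$. Both $\operatorname{ave}\theta(X_i)$ and $\operatorname{ave}Z_i^\circ$ are $O_\prec(n^{-1/2})$. Uniformly in $x$, it follows that

$$\hat\theta(x)-\theta(x)=\Big\{\sum_iw_i(x)\theta(X_i)-\theta(x)\Big\}+\sum_iw_i(x)Z_i^\circ+O_\prec(\tau n^{-\gamma}).\tag{25}$$

The first two terms are $O_\prec(\delta)$, by Lemma 2 and Hoeffding's inequality. By induction, round $j$ starts with $\tau=\max(\delta,n^{-j\gamma})$. In the last round $\tau=\delta$, which proves the first claim. Proposition 3, applied in each of the finitely many rounds, proves the others. ∎

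*Proof of Theorem 2* Condition on the design and the auxiliary folds, and work on the event of Lemma 2. Put $\bar w(x)=w(x)/\|w(x)\|_2$. Then $\|\bar w(x)-\bar w(x')\|_2\le C|x-x'|/h$.

Take a net of $D$ with mesh $h/\log n$. The Gaussian increments from the nearest net point have standard deviation $O(1/\log n)$, so a fine grid bounds their supremum by $O_p(\log^{-1/2}n)$. A union bound on the net now gives

$$q_n\le\{1+o(1)\}\{2d\log(1/h)\}^{1/2}.\tag{26}$$

Let $v=\operatorname{var}\hat\psi(\zeta)$ and $\mathcal M=\sup_{x\in D}|\sum_i\bar w_i(x)Z_i^\circ|$. Proposition 3 gives $\hat v^{1/2}-v^{1/2}\prec n^{-\gamma/2}$. By (25), outside an event of vanishing probability, the band covers $\theta$ whenever

$$\mathcal M\le v^{1/2}q_n+1/(2\log n).\tag{27}$$

Replacing $D$ by a fine grid changes $\mathcal M$ and its Gaussian analogue by $O_\prec(n^{-1})$. Also $|\bar w_i(x)Z_i^\circ|\le C(nh^d)^{-1/2}\log^2n$.

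If $v\le(\log n)^{-4}$, Bernstein's inequality gives $\mathcal M=O_p(\log^{-3/2}n)$, and (27) holds with probability tending to one. Otherwise Lemma 4 applies to $\bar w_i(x)Z_i^\circ/v^{1/2}$ with polynomially small $B$. It shows that (27) has probability at least $1-a-o(1)$. All bounds are uniform over $\mathcal G$, and coverage is automatic if the procedure stops.

If $nh^{2\beta+d}=(\log n)^{-3}$, then $b_n(x)/\|w(x)\|_2=O(\log^{-3/2}n)$, so $b_n$ may be omitted. In this case coverage also implies $\mathcal M\le v^{1/2}q_n+2/\log n$, outside an event of vanishing probability. When $0<v_k(G)<\infty$, Theorem 1 keeps $v$ away from zero. The two parts of Lemma 4 then bound the coverage above by $1-a+o(1)$. ∎

*Proof of Theorem 3* Insert (17) and (26) in (10), and use Lemma 2. The half-width on $D$ is at most

$$Lh^\beta\{b(K)+\|K\|_2+o_p(1)\},\qquad\text{where}\quad ALh^\beta=\{1+o_p(1)\}\,r_n(\hat v_+).$$

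Lemma 3 and Theorem 1 give (i). Under the conditions of (ii), $k^*$ satisfies the hypotheses of Proposition 4, which gives (ii).

Part (i) holds along every sequence $G_n\to G$. Its failure probability, maximized over $\mathcal G_\eta$, therefore tends to zero as first $n\to\infty$ and then $\eta\downarrow0$. Use the centre of the band of level $1-a/2$ as an estimator. Theorem 2 then gives the upper bound in (12), and part (ii) gives the lower bound. ∎

*Proof of Theorem 4* Use the estimator $\hat\theta+\hat\Lambda$. The preceding argument and Proposition 6 give the upper bound in (13) for small $\eta$. When $\alpha\ge\alpha_0$, the error of $\hat\Lambda$ is $O_p(\delta)=o_p\{r_n(1)\}$, so the upper constant is unchanged. Proposition 4 covers the target $\log\sigma$ and gives the matching constant.

It remains to prove the lower bound in (13). For small $s>0$, the class $\mathcal G_\eta$ contains the law of $\xi'=\sqrt{1-s^2}\,\xi+sN$, where $\xi\sim G$ and $N$ is an independent standard normal variable. Its location score $\mathsf E(N/s\mid\xi')$ has all moments, so this law is regular of order 1. Proposition 4 with $k=0$ gives the first term of (13). The second term matters only when $\alpha<\alpha_0<d/4$, and Proposition 5 supplies it. ∎
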